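# The Dirty Paper Channel with Phase Fading: A Finite Gap for Every Phase Density of Finite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dirty paper channel in which a real Gaussian interference, known to the transmitter, is rotated by an iid phase known only to the receiver. Rini and Shamai stated its capacity to within 3 bits for two equiprobable phases $\pm\Delta$ with $\pi/4\le\Delta\le\pi/2$, and to within 5.5 bits for a uniform phase. We replace these two distributions by general classes. If the phase has finite divergence $D$ from the uniform distribution, treating the interference as noise is within $D+\log(D+4)+4.3$ bits of capacity at all powers. This dependence on $D$ is optimal up to an additive constant. For the uniform phase the gap is at most 4.5 bits. Our converse counts tangencies between circles and avoids an invalid step in the earlier one. If one phase has probability at least $1/2$, Costa's scheme is within $4/3$ bits of capacity. Finally, for almost every finite phase alphabet and interference at least as strong as the signal, the capacity pre-log is $(1+\max\{p,1/3\})/2$, where $p$ is the largest phase probability.

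## I. Introduction

Cooperating base stations can exchange their codewords more easily than they can learn how those codewords propagate. A transmitter may thus know an interfering signal exactly without knowing the phase with which it reaches the user. This paper asks how much such knowledge is worth.

Gel'fand and Pinsker [1] found the capacity of a channel whose state is known non-causally at the encoder, and Cover and Chiang [2] added side information at the decoder. Costa [3] showed that perfectly known additive Gaussian interference causes no rate loss. With fading, the formula of [2] still applies, but it is a non-convex optimization over an auxiliary random variable. Outer bounds under uncertain phase or gain appear in [4]–[6].

The channel considered here was introduced by Rini and Shamai [7], who gave finite gap results for the circular binomial and circular uniform distributions. Their later work [8] treats a real channel with amplitude fading, including distributions with an atom of mass at least $1/2$, for which the gap depends on the distribution. It leaves the standard continuous fading distributions open. For the phase fading channel we know of no finite gap result beyond those of [7].

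We prove the following.

- **Continuous phases.** For every phase density of finite differential entropy, knowing the interference is worth a number of bits that is bounded independently of the powers. We find the worst-case dependence of this number on the entropy, up to an additive constant. This is our main result.
- **A dominant phase.** One gap of $4/3$ bits holds for all distributions with an atom of mass at least $1/2$. These include the circular binomial distribution for every $\Delta$.
- **Finite alphabets.** We find the pre-log for almost every finite alphabet. When the interference is at least as strong as the signal, $M\ge3$ generic equiprobable phases give pre-log $2/3$, however large $M$ is, while the uniform phase gives $1/2$.

Section II defines the model and Section III recalls earlier results. Sections IV and V treat discrete and continuous phases. Section VI evaluates the bounds and Section VII concludes. The longer proofs are given in full in the Appendix.

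## II. Dirty Paper Channel with Phase Fading

One use of the Dirty Paper Channel with Phase Fading (DPC-PF) produces
$$Y=X+e^{i\theta}S+Z. \tag{1}$$
The input $X$ is complex with $\mathbb E|X|^2\le P$, and the interference $S\sim\mathcal N(0,Q)$ is real. The phase $\theta$ has distribution $P_\theta$. The sequences $S^N,\theta^N,Z^N$ are iid and mutually independent. The transmitter knows $S^N$ non-causally and the receiver knows $\theta^N$.

The real and imaginary parts of $Z$ are independent $\mathcal N(0,1)$, as in the rate expressions of [7]. The convention $\mathbb E|Z|^2=1$ amounts to doubling $P$ and $Q$ and changes none of our gaps. We write $\log$ for the binary logarithm, and $C$ for the capacity in bits per channel use.

For $P,Q>0$ define
$$\mu=\frac{QP/2}{1+P/2+Q}\le\min\{P/2,Q\},\qquad R^{\rm AWGN}=\log(1+P/2).$$
A circularly symmetric Gaussian codebook that treats the interference as noise (TIN) achieves, for every $P_\theta$,
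$$R^{\rm TIN}=\frac12\log\frac{(1+P/2)(1+P/2+Q)}{1+Q}=R^{\rm AWGN}-\frac12\log(1+\mu). \tag{2}$$
The divergence of $P_\theta$ from the circular uniform distribution is denoted by $D$. If $\theta$ has a density, then $D=\log2\pi-h(\theta)$.

## III. Related Results

**Theorem III.1. Capacity of the DPC-PF ([2, Th. 1], [7, Th. III.1]).**
$$C=\sup_{P_{U,X|S}:\ \mathbb E|X|^2\le P}\ I(U;Y|\theta)-I(U;S). \tag{3}$$

Two approximations of (3) are stated in [7]. Th. IV.5 there gives a gap of 3 bits when $\theta$ is uniform on $\{\pm\Delta\}$ and $\pi/4\le\Delta\le\pi/2$. Th. V.4 there gives a gap of 5.5 bits when $\theta$ is circular uniform.

*Remark III.2.* The second result rests on the outer bound [7, Th. V.1]. With $\psi=\angle X$ and $W$ the message, its proof uses the block form of
$$h\big(|X|+e^{i(\theta-\psi)}S+Z\,\big|\,W,\theta,\psi\big)=h\big(|X|+e^{i(\theta-\psi)}S+Z\,\big|\,W,\theta-\psi\big).$$
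This identity fails, because $\psi$ may depend on $S$. For $X=\sqrt P\,e^{i\arctan S}$, the left side is $h(Z)$ and the right side is $h(Z)+\frac12\log(1+Q)$. Even the finiteness of the gap therefore needs a new proof. The outer bound expression claimed in [7] is numerically smaller than ours. We neither prove nor refute that expression, and we do not use it.

For finite alphabets we need the following consequence of the extremality theorem of Kleinbock and Margulis.

**Theorem III.3. Diophantine Approximation on Manifolds [9].** *Let $1,f_1,\dots,f_d$ be real analytic and linearly independent over $\mathbb R$ on a connected open subset of a Euclidean space. At almost every point there is $c>0$ such that*
$$|b_0+b_1f_1+\dots+b_df_d|\ge c\,\|b\|_\infty^{-d-1}\quad\text{for all nonzero } b\in\mathbb Z^{d+1}.$$

## IV. Circular Binomial and Other Discrete Phase Fading

We first suppose that one phase $\theta_0$ dominates. Put
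$$d_\theta=|e^{i\theta}-e^{i\theta_0}|,\qquad Q'=\min\{Q,P/4\},\qquad c_0=\tfrac12+\log\tfrac54<0.822.$$

**Theorem IV.1. Outer Bound.** *If $\mathbb P(\theta=\theta_0)\ge1/2$, then*
$$C\le R^{\rm AWGN}+c_0-\tfrac12\mathbb E\log(1+Q'd_\theta^2/2).$$

*Proof.* Every other phase is paired with $\theta_0$, and the difference of the two outputs is a noisy copy of $S$. The pairing follows [5], [8], and the reduction from $Q$ to $Q'$ follows [7]. See Appendix B. ∎

**Theorem IV.2. Binning Inner Bound.** *For every $P_\theta$ and $\theta_0$,*
$$C\ge R^{\rm DPC}:=R^{\rm AWGN}-\tfrac12\mathbb E\log(1+\mu d_\theta^2).$$

*Proof.* Rotate so that $\theta_0=0$ and use Costa's assignment [3]. Let $X_R,X_I\sim\mathcal N(0,P/2)$ be independent of each other and of $S$. Let $U=(X_R+\alpha S,X_I)$ with $\alpha=P/(P+2)$. Then $m=\operatorname{Var}(S|U)$ satisfies $1/m=1/Q+2\alpha^2/P$, and the rate in (3) is
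$$\frac12\log\frac{(1+P/2)(1+P/2+Q)}{Q}-\frac12\mathbb E\log\Big(\frac1m+|e^{i\theta}-\alpha|^2\Big).$$
Now substitute $|e^{i\theta}-\alpha|^2=(1-\alpha)^2+\alpha d_\theta^2$ and
$$\frac1m+(1-\alpha)^2=\frac{1+P/2+Q}{Q(1+P/2)}=\frac\alpha\mu.\qquad∎$$

**Theorem IV.3. Finite Gap with a Dominant Phase.** *If $\mathbb P(\theta=\theta_0)\ge1/2$, then $R^{\rm DPC}\le C\le R^{\rm DPC}+4/3$ for all $P,Q$. In particular, for $\theta$ uniform on $\{\pm\Delta\}$ and every $\Delta$,*
$$0\le C-\Big[\log(1+P/2)-\tfrac14\log(1+4\mu\sin^2\Delta)\Big]\le\tfrac43 .$$

*Proof.* Since $\mu\le2Q'$, we have $1+\mu d_\theta^2\le4(1+Q'd_\theta^2/2)$. Both logarithms vanish when $\theta=\theta_0$. The two bounds therefore differ by at most $c_0+\frac14\log4<4/3$. ∎

Without a dominant phase, it is useful to compare three outputs at a time.

**Theorem IV.4. Outer Bound for Finite Alphabets.** *Let $\theta$ take finitely many values, with largest probability $p$, and let $\kappa=\max\{p,1/3\}$. Then*
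$$C\le R^{\rm TIN}+\tfrac\kappa2\log(1+\mu)+O(1),$$
*where the constant depends only on the alphabet.*

*Proof.* See Appendix B. ∎

To match this bound when $p<1/3$, we use non-Gaussian binning.

**Lemma IV.5. Constellation Inner Bound.** *Let $(\tilde X,\tilde S)\in\mathbb C\times\mathbb R$ be independent of $(\theta,Z)$. Suppose that both second moments are at most $\mu$ and that $h(\tilde S)$ is finite. Then*
$$C\ge R^{\rm TIN}+h(\tilde S)-h(\tilde X+e^{i\theta}\tilde S+Z\,|\,\theta).$$

*Proof.* Take the pair independent of $S$, and let $X_0$ be an independent circularly symmetric Gaussian of power $P/2$. Set $X=X_0+\tilde X$ and $U=(X_0,S-\tilde S)$. Then
$$\begin{aligned}
I(U;S)&=h(S-\tilde S)-h(\tilde S)\le\tfrac12\log(4\pi eQ)-h(\tilde S),\\
h(Y|\theta)&\ge h(Y|\theta,\tilde X)=\tfrac12\log\big[(2\pi e)^2(1+P/4)(1+P/4+Q)\big],\\
h(Y|U,\theta)&\le h(\tilde X+e^{i\theta}\tilde S+Z\,|\,\theta).
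\end{aligned}$$
Substituting in (3) gives the claim with an extra term $\frac12\log(\pi e/4)>0$. ∎

**Theorem IV.6. Alignment Inner Bound.** *For $M\ge3$, Lebesgue almost every alphabet $\{t_1,\dots,t_M\}$ has the following property. If $P_\theta$ gives it total mass $w$, then for every $\epsilon>0$*
$$C\ge R^{\rm TIN}+(w/6-\epsilon)\log(1+\mu)-O(1),$$
*where the constant depends only on the alphabet and $\epsilon$.*

*Proof.* We build a constellation on which $\tilde S$ takes about $F^3$ resolvable values, while each $\tilde X+e^{it_m}\tilde S$ takes about $F^2$. The monomial construction is that of real interference alignment [10], which was applied to compound broadcast channels in [11], [12]. See Appendix C. ∎

**Theorem IV.7. Pre-log for Finite Alphabets.** *With the notation of Th. IV.4, for almost every alphabet and every distribution on it,*
$$C=R^{\rm TIN}+\tfrac\kappa2\log(1+\mu)+o(\log\mu)\qquad(\mu\to\infty). \tag{4}$$
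*If $p\ge1/3$, this holds for every alphabet, with an error bounded independently of $P,Q$. In either case $C/\log P\to(1+\kappa)/2$ as $P\to\infty$ with $Q\ge P$.*

*Proof.* Th. IV.2, aimed at the likeliest phase, gives $C\ge R^{\rm TIN}+\frac p2\log(1+\mu)-1$. Combine this with Th. IV.4 and with Th. IV.6 for $w=1$. If $Q\ge P\ge1$, then $\log\mu=\log P+O(1)$. ∎

## V. Circular Uniform and Other Continuous Phase Fading

The schemes above gain rate by making many interference values produce nearly the same output. The next lemma limits such collisions for an arbitrary encoder when the phase has a density of finite entropy.

**Lemma V.1. Residual Uncertainty on the Interference.** *For $k\in\mathbb Z$, let $x_k\in\mathbb C$ and $s_k\in[k,k+1)$ be arbitrary. Let $K$ be any integer random variable independent of $(\theta,Z)$, and let $Y=x_K+e^{i\theta}s_K+Z$. If $D<\infty$, then*
$$H(K|Y,\theta)\le\tfrac12\log(2\pi e)+\Gamma,\qquad\Gamma=D+\log(D+4)+3.27 .$$
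*For the uniform phase one may take $\Gamma=4.43$.*

*Proof.* As $\theta$ varies, $x_k+e^{i\theta}s_k$ traces a circle, and two indices are confusable only if their circles are nearly tangent. A second moment bound, as in Córdoba's Kakeya estimate [13], allows a constant number of competitors at each dyadic distance. Its sum over all distances diverges. To obtain a summable bound we use the count of triples of tangent circles by which Orponen and Venieri [14] bound the dimension of projections. Applying that count to a sample from the posterior of $K$ removes their regularity assumption on the distribution and all logarithmic losses. See Appendices D and E. ∎

**Theorem V.2. Finite Gap for Phase Densities of Finite Entropy.** *If $D<\infty$, then for all $P,Q$*
$$R^{\rm TIN}\le C\le R^{\rm TIN}+D+\log(D+4)+4.3. \tag{5}$$
*For the circular uniform phase, $R^{\rm TIN}\le C\le R^{\rm TIN}+4.5$.*

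*Proof.* The inner bound is (2). If $Q\le255$, then $C\le R^{\rm AWGN}\le R^{\rm TIN}+4$. Assume $Q>255$.

Fix $(U,X)$ in (3) and let $K=\lfloor S\rfloor$. Its entropy is finite, and $H(K)\ge h(S)=\frac12\log(2\pi eQ)$.

Given $U$, and independently of $K$, draw for each $k$ a point $V_k$ from the conditional law of $(X,S)$ given $U$ and $K=k$. For indices of conditional probability zero put $V_k=(0,k)$. We may then realize $(X,S)$ as $V_K$. Let $\hat U=(U,(V_k)_k)$ and $J=I(X,S;Y|\theta)$. Since $H(K|\hat U)=H(K|U)$,
$$\begin{aligned}
I(U;Y|\theta)&\le I(\hat U;Y|\theta)=J-H(K|U)+H(K|Y,\theta,\hat U),\\
I(U;S)&\ge H(K)-H(K|U).
\end{aligned}$$
Lem. V.1 applies for each value of $\hat U$, so
$$I(U;Y|\theta)-I(U;S)\le J-\tfrac12\log Q+\Gamma .$$
Appendix A shows that $J\le R^{\rm TIN}+\frac12\log(1+Q)+1$, and that the last term can be dropped for the uniform phase. Finally, $\frac12\log(1+1/Q)<0.003$. ∎

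Both terms in (5) that grow with $D$ are necessary.

**Theorem V.3. Optimality of the Dependence on $D$.** *There is an absolute constant $c$ with the following property. For an integer $n\ge1$, let $\theta$ be uniform on $[0,2^{-n}]$, so that $D=n+\log2\pi$. If $\mu\ge2^{4n+1}$, then*
$$C\ge R^{\rm TIN}+D+\log(D+4)-c .$$

*Proof.* Over a short arc the circles are nearly straight. We can therefore use in Lem. IV.5 the binary digit construction of planar Kakeya sets, as in Keich [15]. See Appendix F. ∎

**Corollary V.4. Mixed Distributions.** *Let $P_\theta=wP_{\rm d}+(1-w)P_{\rm c}$, where $P_{\rm d}$ has finite support and $P_{\rm c}$ has a density of finite entropy. Let $p$ be the largest atom of $P_\theta$. Then (4) holds with $\kappa=\max\{p,w/3\}$ for almost every support of $P_{\rm d}$. If $p\ge w/3$, it holds for every support, with an error bounded independently of $P,Q$.*

*Proof.* The objective in (3) is linear in $P_\theta$. Hence $C$ is at most the weighted average of the capacities under $P_{\rm d}$ and $P_{\rm c}$, which Ths. IV.4 and V.2 bound. Ths. IV.2 and IV.6 give the inner bounds. ∎

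## VI. Numerical Examples

For $P=10^6$ and $Q=10P$, the interference-free capacity is $18.93$ bits. Th. IV.3 gives $13.71\le C\le15.05$ for $\Delta=\pi/2$, and Th. V.2 gives $9.50\le C\le14.01$ for the uniform phase. The 4.5 bit bound matters at high power: it improves on $R^{\rm AWGN}$ exactly when $\mu>511$.

The table lists the gaps and, for $Q\ge P$, the limit of $C/\log P$.

| Phase distribution | Pre-log | Gap proved here | Gap stated in [7] |
|---|---|---|---|
| Binomial, $0<\Delta\le\pi/2$ | $3/4$ | $4/3$ | $3$, for $\Delta\ge\pi/4$ |
| An atom of mass $p\ge1/2$ | $(1+p)/2$ | $4/3$ | none |
| $M\ge3$ generic equiprobable phases | $2/3$ | $o(\log\mu)$ | none |
| Circular uniform | $1/2$ | $4.5$ | $5.5$ |
| Any density with $D<\infty$ | $1/2$ | $D+\log(D+4)+4.3$ | none |

## VII. Conclusion

Under any phase density of finite entropy, transmitter knowledge of the interference is worth a bounded number of bits. In the worst case this number is $D+\log(D+4)+O(1)$. Under a generic finite alphabet its value instead grows at least as $(\frac16-o(1))\log\mu$, whatever the alphabet size. The best constant for the uniform phase remains open, as does the pre-log of the exceptional alphabets with $p<1/3$.

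## References

[1] S. Gel'fand and M. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[2] T. M. Cover and M. Chiang, "Duality between channel capacity and rate distortion with two-sided state information," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] P. Grover and A. Sahai, "What is needed to exploit knowledge of primary transmissions?" arXiv:cs/0702071.

[5] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] D. T. H. Kao and A. Sabharwal, "An upper bound on the capacity of vector dirty paper with unknown spin and stretch," arXiv:1305.3934.

[7] S. Rini and S. Shamai, "The impact of phase fading on the dirty paper channel," arXiv:1401.4236.

[8] S. Rini and S. Shamai, "On capacity of the writing onto fast fading dirt channel," *IEEE Trans. Wireless Commun.*, vol. 17, 2018.

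[9] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, 1998.

[10] A. S. Motahari, S. Oveis Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," arXiv:0908.2282.

[11] T. Gou, S. A. Jafar and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[12] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

[13] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[14] T. Orponen and L. Venieri, "Improved bounds for restricted families of projections to planes in $\mathbb R^3$," arXiv:1711.08934.

[15] U. Keich, "On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$," *Bull. London Math. Soc.*, vol. 31, 1999.

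[16] T. Wolff, "Recent work connected with the Kakeya problem," in *Prospects in Mathematics*, AMS, 1999.

## Appendix

### A. Preliminary Bounds

*Monotonicity in $Q$* (from [7]). Split $S=S_1+S_2$ into independent Gaussians, with the split conditionally independent of all other variables given $S$. Put $Y'=Y-e^{i\theta}S_2$ and $U'=(U,S_2)$. Then
$$I(U;Y|\theta)\le I(U;S_2)+I(U';Y'|\theta),\qquad I(U;S)=I(U;S_2)+I(U';S_1).$$
So $C$ is nonincreasing in $Q$. In particular $C\le R^{\rm AWGN}$.

*Bounds on $J=I(X,S;Y|\theta)$.* Let $P_1,P_2$ be the second moments of the real and imaginary parts of $e^{-i\theta}X$, so that $P_1+P_2\le P$. The two parts of $e^{-i\theta}Y$ have second moments at most $1+2P_1+2Q$ and $1+P_2$. Therefore
$$J\le\tfrac12+\tfrac12\log\big[(1+P_1+Q)(1+P_2)\big].$$
The product is at most $(1+(P+Q)/2)^2$. Expanding shows that it is also at most $2(1+P/2+Q)(1+P/2)$. Hence
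$$J\le R^{\rm AWGN}+c_0\quad\text{if }Q\le P/4, \tag{6}$$
and $J\le R^{\rm TIN}+\frac12\log(1+Q)+1$ for all $Q$.

For the uniform phase, $P_1=P_2\le P/2$ and $\mathbb E[e^{-i\theta}XS]=0$. The second moments are then at most $1+P/2+Q$ and $1+P/2$, so $J\le R^{\rm TIN}+\frac12\log(1+Q)$.

### B. Proofs of Th. IV.1 and Th. IV.4

By monotonicity we may take the interference power to be $Q'$, so that (6) applies. Fix $(U,X)$ with $I(U;S)<\infty$. Let $Y_t=X+e^{it}S+Z_t$, with independent noises for distinct phases, and let $I_t=I(X,S;Y_t|U)$. The rate in (3) equals
$$J-\mathbb E[I_\theta]-I(U;S). \tag{7}$$

For an independent standard Gaussian $G$, put $\Phi(\sigma)=I(S;S+\sigma G|U)$. This is nonincreasing in $\sigma$, and by data processing
$$\Phi(\sigma)=I(S;S+\sigma G)-I(U;S+\sigma G)\ge\tfrac12\log(1+Q'/\sigma^2)-I(U;S). \tag{8}$$
For $t\ne u$, the outputs $Y_t,Y_u$ are conditionally independent given $(X,S)$, and $X$ cancels in their difference. Thus
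$$I_t+I_u\ge I(X,S;Y_t,Y_u|U)\ge\Phi\big(\sqrt2/|e^{it}-e^{iu}|\big). \tag{9}$$

*A dominant phase.* If $\mathbb P(\theta=\theta_0)\ge1/2$, then
$$\mathbb E[I_\theta]\ge\mathbb E\big[(I_\theta+I_{\theta_0})1_{\{\theta\ne\theta_0\}}\big].$$
Together with (6)–(9), this proves Th. IV.1.

*Finite alphabets.* For three distinct phases, the vectors $v_l=(-e^{it_l},1)$ form a real basis of $\mathbb C\times\mathbb R$, because three points of a circle are not collinear. Write $(X,S)=\sum_lA_lv_l$, so that $S=A_1+A_2+A_3$.

The signal in $Y_{t_1}$ is an invertible linear function of $(A_2,A_3)$, and similarly for the other two phases. Let $A_l'=A_l+\eta G_l$ with independent standard Gaussians $G_l$. For $\eta$ large enough, depending only on the phases, $(A_2',A_3')$ is a degraded version of $Y_{t_1}$, and similarly for the other pairs. Han's inequality
$$\sum_{l<m}h(A_l',A_m'|U)\ge2h(A_1',A_2',A_3'|U)$$
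then gives
$$I_{t_1}+I_{t_2}+I_{t_3}\ge2I(X,S;A_1',A_2',A_3'|U)\ge2\Phi(\sqrt3\,\eta).$$

Consequently, for one $\sigma$ depending only on the alphabet, any two of the $I_t$ sum to at least $\Phi=\Phi(\sigma)$, and any three to at least $2\Phi$. Order them as $I_{(1)}\le I_{(2)}\le\cdots$, and recall that every phase has probability at most $\kappa$. The case $\kappa=1$ is trivial. If $1/2\le\kappa<1$, then
$$\mathbb E[I_\theta]\ge\kappa I_{(1)}+(1-\kappa)I_{(2)}\ge(1-\kappa)\Phi .$$
If $1/3\le\kappa<1/2$, then
$$\begin{aligned}\mathbb E[I_\theta]&\ge\kappa I_{(1)}+\kappa I_{(2)}+(1-2\kappa)I_{(3)}\\&=(1-2\kappa)(I_{(1)}+I_{(2)}+I_{(3)})+(3\kappa-1)(I_{(1)}+I_{(2)})\ge(1-\kappa)\Phi .\end{aligned}$$
By (6)–(8),
$$C\le R^{\rm AWGN}+c_0-\tfrac{1-\kappa}2\log(1+Q'/\sigma^2).$$
Since $Q'\ge\mu/2$, Th. IV.4 follows from (2). ∎

### C. Proof of Th. IV.6

*Coordinates.* Write $\pi_t(x,s)=x+e^{it}s$. To a real polynomial $g(z)=g_0+g_1z+g_2z^2$ associate the point
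$$v(g)=(g_0-g_2+ig_1,\ g_0+g_2).$$
If $u=\tan(t/2)$, then $v((z-u)^2)=(1+u^2)(-e^{it},1)$, which $\pi_t$ maps to zero. Hence $\pi_tv(g)$ depends only on $g(u)$ and $g'(u)$.

Take $t_m\in(-\pi,\pi)$, labelled so that $t_1<t_2$, and set
$$u_m=\tan\frac{t_m}2,\quad b=u_2-u_1,\quad\tau_m=\frac{u_m-u_1}b,\quad\xi=-\frac{u_1}b,\quad\zeta=\frac{1+u_1^2}{b^2}.$$
Since $b=(\zeta-\xi^2)^{-1/2}$, the map from the phases to $(\xi,\zeta,\tau_3,\dots,\tau_M)$ is a diffeomorphism onto $\{\zeta>\xi^2\}$. It therefore suffices to treat almost every value of these coordinates.

For $a\in\mathbb R^3$ let $g_a(z)=a_0+a_1y+a_2y^2$, where $y=(z-u_1)/b$. The second coordinate of $v(g_a)$ is
$$a_0+a_1\xi+a_2\zeta, \tag{10}$$
while $\pi_{t_m}v(g_a)$ is determined by
$$a_0+a_1\tau_m+a_2\tau_m^2\quad\text{and}\quad a_1+2a_2\tau_m. \tag{11}$$

*Constellation.* Fix $L\ge1$ and put $\nu=L^{M-2}$ and $\nu'=(L+2)^{M-2}$. Let each $a_l$ be a polynomial in $\tau_3,\dots,\tau_M$ of degree less than $L$ in each variable. Draw all $3\nu$ coefficients independently and uniformly from $\{0,\dots,n-1\}$.

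Expression (10) is an integer combination of $3\nu$ distinct monomials, one of which is $1$. By Th. III.3, for almost every alphabet and every $L$, its $n^{3\nu}$ values are at least $cn^{-3\nu}$ apart, with $c>0$ independent of $n$.

Each expression in (11) has degree less than $L+2$ in each variable and coefficients in $\{0,\dots,3n-1\}$. This includes $\tau_1=0$ and $\tau_2=1$. The pair (11) thus takes at most $(3n)^{2\nu'}$ values.

Let $V=c^{-1}n^{3\nu}v(g_a)$ and $(\tilde X,\tilde S)=V+(0,T)$, with $T$ independent and uniform on $[0,1)$. Then $h(\tilde S)=3\nu\log n$, and $|\tilde X|,|\tilde S|\le c_1n^{3\nu+1}$ with $c_1$ independent of $n$. For every $t$,
$$h(\tilde X+e^{it}\tilde S+Z)\le H(\pi_tV)+\log(3\pi e).$$
Here $H(\pi_tV)\le2\nu'\log(3n)$ on the alphabet, and $H(\pi_tV)\le3\nu\log n$ elsewhere.

*Rate.* For large $\mu$, choose $n=\lfloor(\sqrt\mu/c_1)^{1/(3\nu+1)}\rfloor$. Lem. IV.5 gives
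$$C\ge R^{\rm TIN}+\frac{w(3\nu-2\nu')}{2(3\nu+1)}\log(1+\mu)-O(1).$$
For bounded $\mu$ the same inequality follows from $C\ge R^{\rm TIN}$. The coefficient tends to $w/6$ as $L\to\infty$. ∎

### D. A Three Circles Lemma

We need a version of Marstrand's three circles lemma (see [16, Lemma 3.2]) with an explicit constant.

**Lemma A.1.** *Let $x,x'\in\mathbb C$ and $z_1,z_2,z_3\notin\{x,x'\}$. Suppose that the directions $\arg(x-z_l)$ are pairwise at least $\gamma>0$ apart, that the same holds for $\arg(x'-z_l)$, and that the two triples have the same cyclic orientation. If the three numbers $|x-z_l|-|x'-z_l|$ lie in an interval of length $4\rho$, then*
$$|x-x'|\le\frac{2\rho}{\sin^2(\gamma/2)}.$$

*Proof.* Take $x=0$ and $x'=\ell>0$. By perturbing the $z_l$ and passing to the limit, we may assume that none is real. Let $\beta_l=\arg(z_l-x)$ and $\beta_l'=\arg(z_l-x')$.

Some two of the points lie in the same half-plane and are seen in the same order from $x$ and $x'$. Indeed, if exactly two share a half-plane, their order determines the cyclic orientation. If all three do, reversing every pair would reverse the orientation. After relabelling and reflecting, we have angles in $(0,\pi)$ with $\beta_2\ge\beta_1+\gamma$ and $\beta_2'\ge\beta_1'+\gamma$.

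For $l=1,2$, the law of sines gives $|x-z_l|-|x'-z_l|=\ell F(\beta_l,\beta_l')$, where
$$F(\beta,\beta')=\frac{\cos\frac{\beta+\beta'}2}{\cos\frac{\beta-\beta'}2}=\frac{1-\tan\frac\beta2\tan\frac{\beta'}2}{1+\tan\frac\beta2\tan\frac{\beta'}2}.$$
This function decreases in each variable on $(0,\pi)^2$. With $\bar\beta=(\beta_1+\beta_1')/2\in(0,\pi-\gamma)$,
$$\frac{4\rho}\ell\ge F(\beta_1,\beta_1')-F(\beta_1+\gamma,\beta_1'+\gamma)\ge\cos\bar\beta-\cos(\bar\beta+\gamma)\ge2\sin^2\frac\gamma2.\qquad∎$$

### E. Proof of Lem. V.1

Write $q_k=\mathbb P(K=k)$ and $y_k=x_k+e^{i\theta}s_k$. Given $(Y,\theta)$, draw $K'$ from the posterior of $K$, conditionally independently of $K$, and put $Z'=Y-y_{K'}$. The joint law is unchanged when $(K,Z)$ and $(K',Z')$ are exchanged. In particular $K',Z',\theta$ are independent, $K'$ has law $q$, and $Z'$ has the law of $Z$.

Let $\mathbb P_0,\mathbb E_0$ refer to the same experiment with a uniform phase. The conditional laws given $\theta$ agree in the two experiments, so the divergence of $\mathbb P$ from $\mathbb P_0$ is $D$. For every positive random variable $F$, the Donsker–Varadhan inequality gives
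$$\mathbb E\log F\le D+\log\mathbb E_0F. \tag{12}$$

*Step 1: distant confusions are rare.* We show that, for every integer $r\ge1$ and every $\rho\ge1$,
$$\mathbb P_0\big(r<|K-K'|\le2r,\ |y_K-y_{K'}|\le\rho\big)\le4\gamma,\qquad\gamma=(\rho^4/r)^{1/5}. \tag{13}$$
We may assume $\gamma\le1/4$. Then $\rho/r\le\gamma^5$, and $\delta=\arcsin(\rho/r)$ satisfies $\delta\le1.001\rho/r\le0.004\gamma$.

Let $\mathcal G$ be the part of the event in (13) on which $K'>K$, and let $\lambda=\mathbb P_0(\mathcal G)$. By symmetry it suffices to prove $\lambda\le2\gamma$. For $q_k>0$ put
$$b_{kj}=\mathbb P_0(\mathcal G,K'=j\,|\,K=k),\qquad\lambda_k=\sum_jb_{kj}.$$

On $\mathcal G\cap\{K=k,K'=j\}$ we have $s_j-s_k>r$ and $|x_k-x_j-(s_j-s_k)e^{i\theta}|\le\rho$. Thus $\theta$ is within $\delta$ of $\alpha_{kj}=\arg(x_k-x_j)$, and
$$\big||x_k-x_j|-(s_j-s_k)\big|\le\rho\quad\text{whenever }b_{kj}>0. \tag{14}$$
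Since $\theta$ is independent of $K$, and also independent of $K'$,
$$b_{kj}\le\delta/\pi,\qquad q_kb_{kj}\le q_j\delta/\pi. \tag{15}$$

Let $\Xi$ be the sum of $q_kb_{kj_1}b_{kj_2}b_{kj_3}$ over all $(k,j_1,j_2,j_3)$ for which the three angles $\alpha_{kj_l}$ are pairwise at least $\gamma$ apart. We bound $\Xi$ from both sides.

For fixed $k$, the indices $j$ with $\alpha_{kj}$ within $\gamma$ of a given angle have total weight $\sum_jb_{kj}\le(\gamma+\delta)/\pi\le0.32\gamma$. Choosing $j_1,j_2,j_3$ in turn and applying Jensen's inequality,
$$\Xi\ge\sum_kq_k(\lambda_k-0.64\gamma)_+^3\ge(\lambda-0.64\gamma)_+^3. \tag{16}$$

Now fix $(j_1,j_2,j_3)$. Suppose that $k$ and $k'$ both contribute nonzero terms, with the same cyclic orientation of their angles. By (14), each number $|x_k-x_{j_l}|-|x_{k'}-x_{j_l}|$ is within $2\rho$ of $s_{k'}-s_k$. Lem. A.1 and the triangle inequality give
$$|s_k-s_{k'}|\le2\rho+|x_k-x_{k'}|\le2\rho+\frac{2\rho}{\sin^2(\gamma/2)}.$$
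There are two orientations, and $s_k\in[k,k+1)$. Using $\gamma\le1/4$ and $\rho\ge1$, the number of contributing $k$ is at most
$$2\Big(2+2\rho+\frac{2\rho}{\sin^2(\gamma/2)}\Big)\le\frac{16.6\rho}{\gamma^2}.$$
By (15), each term is at most $q_{j_1}(\delta/\pi)^3$. A nonzero term also requires $|j_2-j_1|<r$ and $|j_3-j_1|<r$, which leaves at most $4r^2$ pairs for each $j_1$. Therefore
$$\Xi\le4r^2\cdot\frac{16.6\rho}{\gamma^2}\Big(\frac{1.001\rho}{\pi r}\Big)^3\le2.15\gamma^3\le(1.3\gamma)^3 .$$
With (16) this gives $\lambda\le1.94\gamma$, which proves (13).

*Step 2: summing over distances.* Let $B=2^{60}$, and let $\Lambda$ be the least integer $n\ge0$ with $|K-K'|\le2^nB$. Since $y_K-y_{K'}=Z'-Z$,
$$\mathbb P_0(|y_K-y_{K'}|>\rho)\le2\,\mathbb P(|Z|>\rho/2)=2e^{-\rho^2/8}.$$
Apply (13) with $m=60+n$, $r=2^m$ and $\rho=\sqrt m$. Using $m^{2/5}\le60^{2/5}e^{n/150}$, we get for $n\ge0$
$$\mathbb P_0(\Lambda=n+1)\le4m^{2/5}2^{-m/5}+2e^{-m/8}\le0.0062\,e^{-n/8}.$$
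Hence
$$\mathbb E_0\Lambda\le\frac{0.0062}{(1-e^{-1/8})^2}\le0.45,\qquad\mathbb E_02^{\Lambda/8}\le1+\frac{0.0062\cdot2^{1/8}}{1-(2/e)^{1/8}}\le1.18. \tag{17}$$
By (12) with $F=2^{\Lambda/8}$,
$$\mathbb E\Lambda\le8D+2. \tag{18}$$

*Step 3: a weighted count of competitors.* For $a>0$ let $\omega(t)=\min\{1,(B/|t|)^a\}$, with $\omega(0)=1$, and put
$$\Sigma=\sum_j\omega(j-K')\,e^{-|Y-y_j|^2/2}.$$
Write $Y=y_{K'}+Z'$ and use $\mathbb E\,e^{-|Z'+z|^2/2}=\frac12e^{-|z|^2/4}$. This gives
$$\mathbb E_0\Sigma=\frac12\sum_kq_k\sum_j\omega(j-k)\,\mathbb E_0e^{-|y_k-y_j|^2/4}.$$

A point of modulus $t$ at angle $\varphi$ from a ray through the origin has distance $t|\sin\varphi|$ from that ray if $|\varphi|\le\pi/2$, and distance $t$ otherwise. Taking a ray that contains $x_j-x_k$, the last expectation is at most $g(|s_k-s_j|)$, where
$$g(t)=g_1(t)+\tfrac12e^{-t^2/4},\qquad g_1(t)=\frac1\pi\int_0^{\pi/2}e^{-t^2\sin^2\varphi/4}\,d\varphi .$$
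The functions $g$ and $\omega$ are nonincreasing on $[0,\infty)$ and at most $1$, and $|s_k-s_j|\ge|k-j|-1$. Therefore
$$\mathbb E_0\Sigma\le\frac32+\int_0^\infty\omega(t)g(t)\,dt .$$

The Gaussian part of $g$ contributes at most $\sqrt\pi/2$. Splitting the angular integral at $\varphi=\sqrt\pi/B$ gives
$$\int_0^Bg_1(t)\,dt\le\frac1\pi\int_0^{\pi/2}\min\Big\{B,\frac{\sqrt\pi}{\sin\varphi}\Big\}d\varphi\le\frac{1+\ln(2B/\sqrt\pi)}{\sqrt\pi}.$$
Also, $\sin\varphi\ge2\varphi/\pi$ gives $g_1(t)\le\sqrt\pi/(2t)$, so $\int_B^\infty\omega g_1\le\sqrt\pi/(2a)$. Adding these terms,
$$\mathbb E_0\Sigma\le\frac1{\sqrt\pi}\Big(47+\frac\pi{2a}\Big). \tag{19}$$

*Step 4: the entropy bound.* Given $(Y,\theta,K')$, the numbers $\omega(j-K')e^{-|Y-y_j|^2/2}/\Sigma$ form a probability distribution in $j$. Entropy is at most cross-entropy, $\mathbb E|Z|^2=2$, and $-\log\omega(K-K')\le a\Lambda$. Hence
$$H(K|Y,\theta)=H(K|Y,\theta,K')\le\log e+a\,\mathbb E\Lambda+\mathbb E\log\Sigma .$$
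By (12), (19) and $\sqrt{e/2}/\pi<0.372$,
$$H(K|Y,\theta)-\tfrac12\log(2\pi e)\le D+\log(17.5+0.6/a)+a\,\mathbb E\Lambda .$$

For the uniform phase take $a=1/3$. By (17), the right side is at most $\log19.3+0.15<4.43$.

In general take $a=1/(8D+2)$. By (18), the right side is at most
$$D+\log(18.7+4.8D)+1\le D+\log(D+4)+3.27.\qquad∎$$

### F. Proof of Th. V.3

All implied constants in this proof are absolute. Let $A=2^n$, let $\epsilon_1,\dots,\epsilon_n$ be independent fair bits, and let $T$ be independent and uniform on $[0,A)$. Set
$$\tilde S=A^2\sum_{l=1}^n\epsilon_l2^{-l}+T,\qquad\tilde X=-\tilde S-iA\sum_{l=1}^n\epsilon_l2^{-l}\frac ln .$$
Then $\tilde S$ is uniform on $[0,A^2)$, so $h(\tilde S)=2n$. Both second moments are at most $2A^4\le\mu$.

For $0\le\theta\le1/A$ we have $|e^{i\theta}-1-i\theta|\tilde S\le1/2$ and $\theta T\le1$. Thus
$$\tilde X+e^{i\theta}\tilde S=iA\sum_{l=1}^n\epsilon_l2^{-l}\Big(A\theta-\frac ln\Big)+\eta,\qquad|\eta|\le\frac32 .$$

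Fix $\theta$ with $(k-1)/n\le A\theta<k/n$. The terms with $l\ge k$ are purely imaginary, and their total modulus is at most
$$\frac An\sum_{l\ge k}2^{-l}(l-k+1)=\frac{4\cdot2^{n-k}}n .$$
Conditioning on $\epsilon_1,\dots,\epsilon_{k-1}$ lowers entropy by at most $k-1$ bits. Applying the Gaussian entropy bound to the remaining real and imaginary parts gives, for this $\theta$,
$$\begin{aligned}h(\tilde X+e^{i\theta}\tilde S+Z)&\le k+\log(1+2^{n-k}/n)+O(1)\\&=n-\log n+\log(1+n2^{k-n})+O(1).\end{aligned}$$

The index $k$ is uniform on $\{1,\dots,n\}$, and
$$\frac1n\sum_{k=1}^n\log(1+n2^{k-n})=O\Big(\frac{\log^2(2n)}n\Big)=O(1).$$
Lem. IV.5 now gives $C\ge R^{\rm TIN}+n+\log n-O(1)$. Since $D=n+\log2\pi$, the theorem follows. ∎
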